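# Measuring the Effective Dimension of Large-Scale Lipschitz Black Boxes in Gaussian Mean Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-embedding optimizers rely on the effective dimension of the objective, which is rarely known and usually holds only approximately. This paper asks whether it can be measured from function values. For an $L$-Lipschitz function $f$ on $\mathbb R^n$, let $\Delta_d(f)$ be its root-mean-square distance, under the standard Gaussian measure, from the functions of $d$ linear combinations of the variables. Given $\eta\in(0,1]$, the proposed SubspaceScout algorithm returns, with probability $0.9$, a number between $\Delta_{\lfloor(1+\eta)d\rfloor}(f)$ and $O(\eta^{-3/4})\Delta_d(f)+\epsilon$. It uses $\mathrm{poly}(d,1/\eta,L/\epsilon)$ evaluations regardless of $n$, and both approximation factors depend on $\eta$ alone. We prove that neither relaxation can be dropped. If one factor equals one and the other is any constant, then superpolynomially many evaluations are necessary, even when they are adaptive and exact. If both equal one, the complexity is $(L/\epsilon)^{\Theta(d)}$, provided $d$ is large and $L/\epsilon$ exceeds a fixed power of $d$.

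## 1 Introduction

**Problem.** Consider a function $f:\mathbb R^n\to\mathbb R$ that can be evaluated at any point, where $n$ is very large. Random-embedding optimizers assume that $f$ essentially depends on a subspace of dimension $d\ll n$. The last experiment of Al-Dujaili and Suresh (2017) shows how much rests on this number: their EmbeddedHunter algorithm and its competitors deteriorate as the assumed and the true dimension drift apart. We study how many evaluations it takes to check the assumption.

Let $\|\cdot\|$ be the $L^2$ norm under the standard Gaussian measure, and let $Z$ be a standard Gaussian vector. For a subspace $V$ with orthogonal projector $P_V$, the best approximation of $f$ by a function of $P_Vx$ is $\mathcal E_Vf(x)=\mathbb E f(P_Vx+P_{V^\perp}Z)$. Define

$$\Delta_d(f)=\min_{\dim V\le d}\|f-\mathcal E_Vf\|,\qquad d_\theta(f)=\min\{d\ge1:\Delta_d(f)\le\theta\}.\tag{1}$$

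Thus $d_\theta(f)$ is the effective dimension at tolerance $\theta$. It is a rotation-invariant form of the truncation dimension of Caflisch, Morokoff, and Owen (1997).

For $d'\ge d$ and $\alpha\ge1$, a *$(d,d',\alpha)$-estimator* with accuracy $\epsilon$ is a randomized, possibly adaptive algorithm that returns, for every $L$-Lipschitz $f$ and with probability at least $2/3$, a number $\hat\Delta$ such that

$$\Delta_{d'}(f)-\epsilon\le\hat\Delta\le\alpha\Delta_d(f)+\epsilon.\tag{2}$$

Its cost is the worst-case number $v$ of evaluations. Throughout, $L$ is known, $d\ge1$, and $\epsilon\le L/2$.

**Related Work.** Three lines of work bear on this problem.

*Embedding* methods usually take $d$, or a bound on it, as given (Wang et al. 2013; Qian, Hu, and Yu 2016; Cartis, Massart, and Otemissov 2020). Some adjust the embedding dimension during the search (Papenmeier, Nardi, and Poloczek 2022; Qian et al. 2026), but their aim is to optimize $f$ rather than to estimate (1).

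*Gradient* methods keep the leading eigenvectors of $\mathbb E[\nabla f\nabla f^\top]$ and bound the residual by the remaining eigenvalues (Constantine, Dow, and Wang 2014; Zahm et al. 2020). Small ripples mislead them. For example,

$$f(x)=\frac{x_1}{2\sqrt n}+\frac1{b\sqrt n}\sum_{i\ge2}\sin(bx_i)$$

has $\Delta_1(f)\le1/b$, yet for large $b$ the direction of $x_1$ is ranked last. Smoothing $f$ first gives a guarantee against the best $d$-dimensional model, with a subspace whose dimension grows polynomially in $d$ and $L/\epsilon$ (Diakonikolas et al. 2024).

*Testing* methods are the closest to ours. De, Mossel, and Neeman (2019) test whether a Boolean function of Gaussian surface area $s$ is exactly $d$-dimensional, using $\mathrm{poly}(d,s,1/\epsilon)$ queries. Their tolerant tester (2021), the counterpart of a $(d,d,1)$-estimator, uses $d^{\mathrm{poly}(s/\epsilon)}$ queries. For subsets of coordinates of the Boolean cube, Blais et al. (2018) obtain constant factors in both dimension and error at polynomial cost, and Chen and Patel (2023) prove a superpolynomial adaptive lower bound for the unrelaxed problem. The method of Blais et al. rests on submodularity, which fails for general subspaces.

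**Our Contributions.** We show that, among constant-factor guarantees, (2) is achievable at polynomial cost when both factors are suitably relaxed, and is not achievable when only one is.

| Dimension $d'$ | Factor $\alpha$ | Evaluations | Result |
|---|---|---|---|
| $\lfloor(1+\eta)d\rfloor$ | $O(\eta^{-3/4})$ | $\mathrm{poly}(d,1/\eta,L/\epsilon)$ | Theorem 2 |
| $d$ | $1$ | $(L/\epsilon)^{\Theta(d)}$ | Theorems 3, 4(a) |
| $d$ | $\exp((\ln d)^a)$, fixed $0<a<1$ | at least $\exp((\ln d)^{2-a-o(1)})$ | Theorem 4(b) |
| any fixed multiple of $d$ | $1$ | at least $\exp((\ln d)^{2-o(1)})$ | Theorem 4(c) |

The upper bounds do not depend on $n$. The lower bounds require $n$ and $L/\epsilon$ to exceed fixed powers of $d$. They hold for all large $d$, except the last, which holds for infinitely many $d$. To our knowledge, Theorem 2 is the first polynomial-cost guarantee for general subspaces with both factors independent of $n$, $d$, and $L/\epsilon$.

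The algorithm adapts Tyler's (1987) scatter estimator and its use in robust subspace recovery (Zhang 2016; see also Hardt and Moitra 2013). Here the data points are, in effect, the unobserved frequencies of $f$. The lower bounds borrow hidden parallel slabs (Diakonikolas, Kane, and Stewart 2017) and polynomial lifting (Daniely 2016; Diakonikolas and Kane 2022) from learning theory. Part (c) is in the spirit of Chen and Patel (2023).

Section 2 removes the dependence on $n$. Sections 3 and 4 describe and analyze the algorithm, and Section 5 gives the lower bounds. Three proofs are deferred to the supplement.

## 2 Effective Dimension Meets Random Embeddings

Al-Dujaili and Suresh lift a low-dimensional point $y$ at random to the decision space. Their Theorem 1 bounds the mean difference between the values $g_p(y)$ and $g_q(y)$ of two lifts by $\sqrt8L|y|$. The quantity (1) says how small such a variation can be made by choosing the search space well. Indeed, if $y$ is a standard Gaussian point of $V$ and $g_p(y)=f(y+P_{V^\perp}Z_p)$ with independent $Z_p$, then

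$$\mathbb E|g_p(y)-g_q(y)|^2=2\|f-\mathcal E_Vf\|^2.\tag{3}$$

This section shows that one random embedding preserves the smallest achievable variation.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\hat z=z/|z|$. The letters $C,c$ denote positive absolute constants. Put $W_j(g)=\max_{\dim V\le j}\|\mathcal E_Vg\|$, so that $\Delta_j(g)^2=\|g\|^2-W_j(g)^2$. Note that $|\Delta_j(g)-\Delta_j(g')|\le\|g-g'\|$.

We use standard Gaussian calculus (Janson 1997). The Hermite expansion identifies $g$ with symmetric tensors $(T_k)_{k\ge0}$, where $\|g\|^2=\sum|T_k|^2$ and $\|\nabla g\|^2=\sum k|T_k|^2$. For $\|B\|_{op}\le1$, the operator $\Gamma(B)$ acts on level $k$ as $B^{\otimes k}$. For symmetric $B$,

$$\Gamma(B)g(x)=\mathbb E\,g\big(Bx+\sqrt{I-B^2}\,Z\big).$$

In particular, $\mathcal E_V=\Gamma(P_V)$. For symmetric $Q$, let $N_Qg=-\operatorname{tr}(Q\nabla^2g)+x^\top Q\nabla g$. This self-adjoint operator preserves each level, and

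$$\langle g,N_Qg\rangle=\mathbb E[\nabla g^\top Q\nabla g],\qquad \nabla N_Qg=(N_Q+Q)\nabla g,\tag{4}$$

where $N_Q$ acts componentwise on vector fields. For $Q\succeq0$, we have $e^{-tN_Q}=\Gamma(e^{-tQ})$. The following facts are checked level by level.

- **(F1)** $|\langle g,(\Gamma(B)-\Gamma(B'))g\rangle|\le\|B-B'\|_{op}\|\nabla g\|^2$.
- **(F2)** $N_{P_{V^\perp}}\succeq I-\mathcal E_V$. That is, $\|g-\mathcal E_Vg\|^2\le\mathbb E|P_{V^\perp}\nabla g|^2$.
- **(F3)** If $X,X'$ are standard Gaussian vectors with cross-covariance $\rho I$, then $|\mathbb E\langle\phi(X),\phi'(X')\rangle-\langle\mathbb E\phi,\mathbb E\phi'\rangle|\le|\rho|\,\|\phi\|\|\phi'\|$ for vector-valued $\phi,\phi'$.

**Lemma 1.** *If $\mathbb E\langle e,\nabla g\rangle^2\le\beta$ for all unit vectors $e\perp U$, then*

$$0\le W_j(g)-\max_{V\subseteq U,\ \dim V\le j}\|\mathcal E_Vg\|\le\sqrt{j\beta}.$$

*Proof.* Let $\dim V\le j$. Both $V'=P_UV$ and $Y=(U+V)\cap U^\perp$ have dimension at most $j$. Since $P_VP_U=P_VP_{V'}$, we have $\|\mathcal E_V\mathcal E_Ug\|\le\|\mathcal E_{V'}g\|$. Since $P_VP_U=P_VP_{Y^\perp}$, (F2) gives $\|\mathcal E_Vg-\mathcal E_V\mathcal E_Ug\|\le\|g-\mathcal E_{Y^\perp}g\|\le\sqrt{j\beta}$. ∎

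**Theorem 1 (Embedding preserves variation).** *Let $f$ be $1$-Lipschitz and $D\ge8$. Let $A\in\mathbb R^{n\times D}$ have independent standard normal entries, and put $h(z)=f(A\hat z)$. With probability at least $0.95$,*

$$\|\nabla h\|^2\le200\quad\text{and}\quad\max_{0\le j\le d}|\Delta_j(h)-\Delta_j(f)|\le Cd^{1/4}D^{-1/24}.$$

*Proof.* We may assume $\mathbb Ef=0$. Then $\|f\|\le1$ by (F2), and $\mathbb Ef^4\le C$ by Gaussian concentration. For each $z$, the point $A\hat z$ is standard Gaussian, so almost everywhere

$$\nabla h(z)=|z|^{-1}(I-\hat z\hat z^\top)A^\top\nabla f(A\hat z).$$

The restriction of $A$ to $z^\perp$ is independent of $A\hat z$. Hence $\mathbb E\|\nabla h\|^2\le(D-1)/(D-2)\le2$.

*Separating the influential directions.* Let $\beta=D^{-1/3}$. The matrix $\mathbb E[\nabla f\nabla f^\top]$ has trace at most one, so it has $m\le D^{1/3}$ eigenvalues above $\beta$. Take their eigenvectors as the first $m$ coordinate axes, and split $x=(x_1,x_2)$ and $A=(A_1;A_2)$ accordingly. Write $A_1=\sqrt D\,TO$, where $T=(A_1A_1^\top/D)^{1/2}$ and $O$ has orthonormal rows. Use coordinates $z=(y,w)$, where $y=Oz$ and $w$ is the component in $\ker O$, of dimension $D'=D-m$. The restriction $B$ of $A_2$ to $\ker O$ is a standard Gaussian matrix. Define

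$$\tilde h(y,w)=f(y,B\hat w).$$

We have $A_1\hat z-y=\sqrt D(T-I)O\hat z+(\sqrt D-|z|)O\hat z$. Its mean square is at most $Cm^2/D$, because $\mathbb E\|T-I\|_F^2\le\mathbb E\|T^2-I\|_F^2=m(m+1)/D$ and $\mathbb E(\sqrt D-|z|)^2\le2$.

Given $A_1$ and $z$, the vectors $A_2\hat z$ and $B\hat w$ have correlation $|w|/|z|$. By (F1), exchanging them in $f(y,\cdot)$ costs at most $2\mathbb E(1-|w|/|z|)\le2m/D$ in mean square. Therefore

$$\mathbb E\|h-\tilde h\|^2\le CD^{-1/3}.\tag{5}$$

*Averages.* Let $(y',w')$ be an independent copy of $(y,w)$ and $\rho=\langle\hat w,\hat w'\rangle$, so that $\mathbb E|\rho|\le D'^{-1/2}$. Let $\bar h(y)$ and $\bar f(y)$ be the averages of $\tilde h$ and $f$ over their second arguments. Apply (F3) to the pair $(B\hat w,B\hat w')$, first with $\phi=\phi'=f(y,\cdot)$ and then with $\phi=\phi'=\mathbb E_yf(y,\cdot)^2$. This gives

$$\mathbb E\|\bar h-\bar f\|^2\le CD^{-1/2},\qquad\mathbb E\big(\|\tilde h\|^2-\|f\|^2\big)^2\le CD^{-1/2}.\tag{6}$$

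*The remaining directions.* Let $M=\mathbb E_{y,w}[\nabla_w\tilde h\,\nabla_w\tilde h^\top]$. Then $\|M\|_F^2$ is the mean of $\langle\nabla_w\tilde h(y,w),\nabla_w\tilde h(y',w')\rangle^2$.

Put $a=\nabla_2f(y,B\hat w)$ and $a'=\nabla_2f(y',B\hat w')$. Let $\Pi$ project onto $\mathrm{span}(w,w')^\perp$, and let $e\perp w$ and $e'\perp w'$ be unit vectors in $\mathrm{span}(w,w')$. The inner product above, multiplied by $|w||w'|$, equals

$$\langle\Pi B^\top a,\Pi B^\top a'\rangle+\langle e,e'\rangle\langle Be,a\rangle\langle Be',a'\rangle.$$

Since $Be$ is independent of $a$, and $Be'$ of $a'$, Cauchy–Schwarz bounds the mean square of the second term by $3$. Given $a$ and $a'$, the first term is a sum of $D'-2$ independent variables with mean $\langle a,a'\rangle$ and variance at most $2$. Applying (F3) to $aa^\top$ and $a'a'^\top$ and averaging over $y,y'$,

$$\mathbb E\langle a,a'\rangle^2\le\big\|\mathbb E[\nabla_2f\nabla_2f^\top]\big\|_F^2+\mathbb E|\rho|\le\beta+D'^{-1/2}.$$

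The norms $|w|$ and $|w'|$ are independent of all of this, and $\mathbb E|w|^{-2}=1/(D'-2)$. Hence

$$\mathbb E\|M\|_F^2\le CD^{-1/3}.\tag{7}$$

*Conclusion.* By Markov's inequality, with probability $0.95$, the quantity $\|\nabla h\|^2$ and the four quantities in (5)–(7) are all at most $100$ times their mean bounds. Lemma 1, applied to $f$ and to $\tilde h$, then gives

$$|W_j(\tilde h)-W_j(f)|\le\sqrt{d\beta}+\sqrt{d\|M\|_F}+\|\bar h-\bar f\|\le C\sqrt d\,D^{-1/12}.$$

Thus $|\Delta_j(\tilde h)^2-\Delta_j(f)^2|\le C\sqrt d\,D^{-1/12}$. Taking square roots and using the bound on $\|h-\tilde h\|$ completes the proof. ∎

It is convenient to make $h$ bounded. Evaluate $f$ at one Gaussian point $x_0$, and clip $f-f(x_0)$ to $[-H,H]$ before embedding. The result is still $1$-Lipschitz. Since $(|t|-H)_+\le t^2/H$, the expected squared $L^2$ change is at most $C/H^2$.

Given $\epsilon_0\le1$, we may therefore take $H=C/\epsilon_0$ and $D=\lceil Cd^6\epsilon_0^{-24}\rceil$. With probability at least $0.94$, the resulting function $h$ on $\mathbb R^D$ satisfies

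$$|h|\le H,\qquad\|\nabla h\|^2\le200,\qquad|\Delta_j(h)-\Delta_j(f)|\le\epsilon_0\quad(0\le j\le2d).\tag{8}$$

Each value of $h$ costs one evaluation of $f$.

## 3 SubspaceScout

SubspaceScout looks for the largest random perturbation to which $h$ is insensitive. A matrix $0\prec Q\preceq I$ sets the rate at which each direction is resampled: after time $t$, a Gaussian point $z$ has moved to $z_t=e^{-tQ}z+\sqrt{I-e^{-2tQ}}\,Z$. The directions that have to be slowed down form the output subspace.

**Variation across time scales.** For $\kappa\ge1$ and $Q\succ0$, define

$$\Psi(Q)=\int_0^\infty\frac{e^{-\kappa t}}{2t}\,\mathbb E\big(h(z)-h(z_t)\big)^2\,dt=\big\langle h,\ln(1+N_Q/\kappa)h\big\rangle.\tag{9}$$

The equality is Frullani's integral. Gradient methods weight a ripple by its squared frequency, whereas (9) weights it by the logarithm of that number.

Let $R_s=(s+N_Q)^{-1}$. Then $\Psi(Q)=\int_\kappa^\infty\langle h,(s^{-1}-R_s)h\rangle\,ds$. Inversion is operator convex and $N_Q$ is linear in $Q$, so $\Psi$ is concave. By (4), its gradient is

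$$G(Q)=\int_\kappa^\infty\mathbb E\big[\nabla R_sh\,(\nabla R_sh)^\top\big]\,ds\succeq0.$$

Since $R_s$ preserves levels and has norm at most $1/s$, we have $\operatorname{tr}G(Q)\le\|\nabla h\|^2$. Moreover,

$$\psi(Q):=\operatorname{tr}(QG(Q))=\big\langle h,N_Q(\kappa+N_Q)^{-1}h\big\rangle\le\|h\|^2.\tag{10}$$

**Variation against volume.** For a price $\lambda>0$, the algorithm decreases

$$J(Q)=\Psi(Q)-\lambda\ln\det Q$$

by repeatedly replacing $\Psi$ with its tangent. It stops near a stationary point, which need not be a global minimizer. The analysis shows that, for a suitable $\lambda$, every such point is good enough.

> **Algorithm 1: SubspaceScout**
>
> **Input:** $f$ and $\epsilon$, both divided by $L$; $d$; $\eta\in(0,1]$.
>
> **Initialization:** $\zeta=\eta/10$, $\kappa=\sqrt{2/\zeta}$, $\epsilon_0=c\eta^{3/4}\epsilon$, $\lambda_0=\epsilon_0^2/(6\kappa d)$. Build $h$ as in (8).
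>
> 1. For each $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ with $\lambda\le16H^2/\zeta$, set $Q\leftarrow I$ and $\omega=\lambda\zeta^2/(8D)$. Repeat the following at most $1+1600/(\lambda\zeta^2)$ times.
>    - Estimate a symmetric $\hat G$ with $G(Q)\preceq\hat G\preceq G(Q)+\omega I$.
>    - Set $Q^+=\lambda\max(\hat G,\lambda)^{-1}$, where the maximum acts on eigenvalues. Let $U$ be spanned by the eigenvectors of $\hat G$ with eigenvalue above $\lambda$.
>    - If $(1-\zeta)Q^+\preceq Q\preceq(1+\zeta)Q^+$, stop this loop, and record $U$ provided $\dim U\le(1+\eta)d$. Otherwise set $Q\leftarrow Q^+$.
> 2. For each recorded $U$, estimate $\|h-\mathcal E_Uh\|$ within $\epsilon_0$ by sampling (3).
> 3. Return the $U$ with the smallest estimate, and let $\hat\Delta$ be that estimate plus $2\epsilon_0$.

## 4 Theoretical Analysis

The analysis rests on the next lemma. It says that, after rescaling by $Q$, the matrix $G(Q)$ is nearly of rank $d$. The error is governed by $\Delta_d(h)$, however rough the unexplained part of $h$ may be.

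**Lemma 2.** *Let $0\prec Q\preceq I$, $G=G(Q)$, and $\psi=\psi(Q)$. Then*

$$\psi\le d\,\|Q^{1/2}GQ^{1/2}\|_{op}+8\Delta_d(h)^2+2\psi/\kappa^2.$$

*Proof.* Define the linear map $\mathcal Tg=(Q^{1/2}\nabla R_sg)_{s\ge\kappa}$, with norm $\|\mathcal Tg\|^2=\int_\kappa^\infty\|Q^{1/2}\nabla R_sg\|^2ds$. By the computation in (10), $\|\mathcal Tg\|\le\|g\|$ for every $g$, and $\|\mathcal Th\|^2=\psi$.

Let $V$ attain $\delta=\Delta_d(h)$, let $h_0=\mathcal E_Vh$, and let $\Pi$ project onto $(Q^{1/2}V)^\perp$. Since $I-\Pi$ has rank at most $d$,

$$\psi\le d\,\|Q^{1/2}GQ^{1/2}\|_{op}+\|\Pi\mathcal Th\|^2.$$

The function $g=R_sh_0$ need not depend on $P_Vz$ alone, because $Q$ need not commute with $P_V$. However, (4) gives $\nabla h_0=(s+N_Q+Q)\nabla g$, that is,

$$\nabla g=R_s\nabla h_0-QR_s\nabla g.$$

The field $\nabla h_0$ takes values in $V$. So does $R_s\nabla h_0$, because $R_s$ acts componentwise. Hence $\Pi Q^{1/2}\nabla g=-\Pi QR_s(Q^{1/2}\nabla g)$, whose norm is at most $\kappa^{-1}\|Q^{1/2}\nabla g\|$.

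Integrating over $s$ gives $\|\Pi\mathcal Th_0\|\le\|\mathcal Th_0\|/\kappa\le(\sqrt\psi+\delta)/\kappa$. Therefore

$$\|\Pi\mathcal Th\|\le\|\mathcal T(h-h_0)\|+\|\Pi\mathcal Th_0\|\le2\delta+\sqrt\psi/\kappa.$$

Squaring proves the lemma. ∎

**Lemma 3.** *Suppose (8) holds and $\sigma I\preceq Q\preceq I$. With probability $1-p$, a symmetric $\hat G$ with $G(Q)\preceq\hat G\preceq G(Q)+\omega I$ can be computed from $\mathrm{poly}(D,H,1/\sigma,1/\omega,\ln(1/p))$ evaluations.*

*Proof.* See A.1. ∎

**Lemma 4.** *Suppose (8) holds and all estimates $\hat G$ are valid. For each $\lambda$, the stopping test is passed within the allowed number of repetitions. If $\zeta\lambda d\ge8\Delta_d(h)^2$, the resulting subspace satisfies*

$$\dim U\le(1+\eta)d\quad\text{and}\quad\|h-\mathcal E_Uh\|^2\le6\kappa\lambda d.$$

*Proof.* Write $\hat G=\lambda(Q^+)^{-1}-M$, where $M=(\lambda I-\hat G)_+$ is supported on $U^\perp$. Since $Q^+$ is the identity there, $\operatorname{tr}(M(Q^+-Q))=\operatorname{tr}(M(I-Q))\ge0$. Let $\sigma_i$ be the eigenvalues of $(Q^+)^{-1}Q$. By concavity of $\Psi$,

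$$
\begin{aligned}
J(Q^+)-J(Q)&\le\operatorname{tr}\big(\hat G(Q^+-Q)\big)+D\omega+\lambda\sum_i\ln\sigma_i\\
&\le D\omega-\lambda\sum_i(\sigma_i-1-\ln\sigma_i).
\end{aligned}
$$

If the test fails, then $|\sigma_i-1|>\zeta$ for some $i$. The last sum is then at least $\zeta^2/4$, and $J$ drops by at least $\lambda\zeta^2/8$. As $J\ge0$ and $J(I)\le\|\nabla h\|^2\le200$, the first claim follows.

When the test is passed, we have

$$\|Q^{1/2}GQ^{1/2}\|_{op}\le(1+\zeta)\lambda,\qquad\psi\ge(1-\zeta)^2\lambda\dim U,\qquad Q\succeq\tfrac12P_{U^\perp}.$$

The first inequality follows from $G\preceq\hat G\preceq\lambda(Q^+)^{-1}\preceq(1+\zeta)\lambda Q^{-1}$. For the second, $\psi\ge(1-\zeta)\operatorname{tr}(Q^+G)$, and each eigenvector of $\hat G$ in $U$ contributes at least $\lambda-\omega$ to this trace. The third follows from $Q^+\succeq P_{U^\perp}$.

Lemma 2 now gives $\psi\le(1+2\zeta)\lambda d+\zeta\psi$. Hence $\psi\le2\lambda d$, and

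$$\dim U\le\frac{1+2\zeta}{(1-\zeta)^3}\,d\le(1+\eta)d.$$

Finally, (F2) gives $N_Q\succeq\frac12(I-\mathcal E_U)$. The function $x/(\kappa+x)$ is operator monotone, so (10) yields $\psi\ge\|h-\mathcal E_Uh\|^2/(2\kappa+1)$. This proves the last bound. ∎

These lemmas give the main result.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz and $\eta\in(0,1]$. SubspaceScout uses $\mathrm{poly}(d,1/\eta,L/\epsilon)$ evaluations. With probability at least $0.9$, its output, in the original units, satisfies*

$$\Delta_{\lfloor(1+\eta)d\rfloor}(f)\le\hat\Delta\le C\eta^{-3/4}\Delta_d(f)+\epsilon.$$

*Proof.* Take $L=1$ and suppose (8) holds. While the estimates are valid, $\|\hat G\|_{op}\le200+\lambda$. Thus Lemma 3 applies to every iterate with $\sigma=\lambda/(200+\lambda)$. Step 2 averages variables bounded by $2H^2$. There are polynomially many estimates, so polynomial sample sizes make all of them valid with probability $0.99$.

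For the returned $U$, we have $\hat\Delta\ge\|h-\mathcal E_Uh\|+\epsilon_0\ge\Delta_{\lfloor(1+\eta)d\rfloor}(f)$ by (8).

For the upper bound, let $\delta=\Delta_d(h)\le H$, and take the smallest $\lambda=2^i\lambda_0$, $i\ge0$, with $\zeta\lambda d\ge8\delta^2$. Then $\lambda\le\max\{\lambda_0,16\delta^2/(\zeta d)\}$, so this value is tried. By Lemma 4, it yields a recorded subspace with residual at most $\max\{\epsilon_0,C\eta^{-3/4}\delta\}$. Therefore

$$\hat\Delta\le C\eta^{-3/4}\big(\Delta_d(f)+\epsilon_0\big)+4\epsilon_0,$$

which is the claim when the constant in $\epsilon_0$ is small enough. ∎

Apart from forming the points $A\hat z$, the algorithm only samples and manipulates $D\times D$ matrices, so its arithmetic cost is also polynomial. The choice $\eta=1/(2d)$ keeps the dimension at exactly $d$, with $\alpha=O(d^{3/4})$. Theorem 2 also applies when no value of $d$ is supplied.

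**Corollary 1.** *Given an $L$-Lipschitz $f$, a tolerance $\theta\le L/2$, and $\eta\in(0,1]$, one can, with probability at least $0.9$, use $\mathrm{poly}(d_\theta(f),1/\eta,L/\theta)$ evaluations to find $\hat d$ such that*

$$d_{C\eta^{-3/4}\theta}(f)\le\hat d\le(1+\eta)\,d_\theta(f).$$

*Proof.* For $d=1,2,\dots$, take the median of $O(\ln(2d))$ runs with $\epsilon=\theta$, so that the failure probabilities sum to at most $0.1$. Stop when the median is at most $(C_0\eta^{-3/4}+1)\theta$, where $C_0$ is the constant of Theorem 2. Return $\hat d=\lfloor(1+\eta)d\rfloor$. The upper bound of Theorem 2 forces a stop by $d=d_\theta(f)$, and its lower bound gives $\Delta_{\hat d}(f)\le C\eta^{-3/4}\theta$. ∎

Both relaxations can be avoided at a cost exponential in $d$.

**Theorem 3.** *There is a $(d,d,1)$-estimator that uses $(L/\epsilon)^{O(d)}$ evaluations, for every $n$.*

*Proof.* See A.2. ∎

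## 5 Hardness Analysis

**Setup.** The hard functions are built from Gaussian fields whose frequencies conceal a subspace. For a probability measure $\mu$ on $\mathbb R^n$, put

$$K_\mu(x)=\int\cos\langle\xi,x\rangle\,d\mu(\xi),\qquad\Delta_j(\mu)^2=\min_{\dim V\le j}\int\big(1-e^{-|P_{V^\perp}\xi|^2}\big)\,d\mu(\xi).$$

Call $\mu$ *$S$-regular* if it is supported in the ball of radius $S^2$ and $\int e^{-|\xi-x|^2}d\mu(\xi)\le1/S$ for every $x$.

**Lemma 5.** *Let $S\ge\max\{n^{16},S_0\}$, where $S_0$ is an absolute constant, and let $\tau=S^{-1/8}$. Let $\mu_0$ and $\mu_u$, for $u$ in a finite set, be $S$-regular. Suppose that*

1. *for every $x$, the average over $u$ of $(K_{\mu_u}(x)-K_{\mu_0}(x))^2$ is at most $\chi$;*
2. *for every $u$, $\Delta_{d'}(\mu_0)>\alpha(\Delta_d(\mu_u)+10\tau)$.*

*Then every $(d,d',\alpha)$-estimator on $\mathbb R^n$ with $L/\epsilon\ge S^9$ needs more than $\chi^{-1/4}S^{-2}$ evaluations.*

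*Proof.* See A.3. ∎

By Lemma 1 with $\beta=0$, unused variables do not change $\Delta_j(f)$. The bound therefore also holds in every larger ambient dimension.

**Theorem 4.** *The following bounds hold for adaptive algorithms with exact evaluations.*

*(a) If $d$ is large enough, $n>d$, and $L/\epsilon\ge d^{300}$, then a $(d,d,1)$-estimator needs $(L/\epsilon)^{cd}$ evaluations.*

*(b) Fix $a\in(0,1)$. There is $C_a$ such that, if $d$ is large enough, $n>d$, and $L/\epsilon\ge d^{C_a}$, then a $(d,d,\exp((\ln d)^a))$-estimator needs $\exp\big(c(\ln d)^{2-a}/(\ln\ln d)^3\big)$ evaluations.*

*(c) Fix an integer $b\ge1$. For infinitely many $d$, if $n\ge d^2$ and $L/\epsilon\ge d^{300}$, then a $(d,bd,1)$-estimator needs $\exp\big(c(\ln d/\ln\ln d)^2\big)$ evaluations.*

*Proof.* Parts (a) and (b) share one construction.

*Hidden slabs.* Let $n=d+1$, let $q,r\ge2$, and let $1\le t\le k$. Let $\varphi=(\varphi_1,\dots,\varphi_n)$ list distinct products of orthonormal Legendre polynomials on $[0,1]^r$. We require that they have total degree at most $k$ and include all those of degree at most $t$. Each is bounded by $3^{k/2}$. Take

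$$S\ge\max\{n^{16},\,2(8qr)^k,\,S_0\}.\tag{11}$$

Let $\mu_0$ be the law of $\xi=S\varphi(z)$ for uniform $z\in[0,1]^r$. For $u\in\{0,\dots,q-1\}^{r-1}\times\{1\}$, let $\mu_u$ be its law conditioned on $\operatorname{dist}(\langle u,z\rangle,\mathbb Z)\le S^{-3}$.

Since $u_r=1$, the vector $(z_1,\dots,z_{r-1})$ stays uniform under this conditioning. So one coordinate of $\xi$ is always uniform on an interval of length $2\sqrt3S$. Together with $|\xi|\le S\sqrt{n3^k}$, this shows that all the measures are $S$-regular.

Distinct vectors $u,u'$ are linearly independent, so $\langle u,z\rangle$ and $\langle u',z\rangle$ are independent modulo one. If $p_u$ is the conditional density of $z$, the functions $p_u-1$ are therefore orthogonal, with squared norms at most $S^3$. Bessel's inequality gives condition 1 with $\chi=S^3q^{1-r}$.

We use the inequality of Carbery and Wright (2001): if $z$ is uniform on a convex body and $p$ is a polynomial of degree at most $k$ with $\mathbb Ep(z)^2=1$, then $\Pr(|p(z)|\le s)\le Cks^{1/k}$. Apply it to $\langle w,\varphi\rangle$ for a unit vector $w$, and use $\mathbb Ee^{-Y^2}=\int_0^\infty2se^{-s^2}\Pr(|Y|\le s)\,ds$. This gives, for an absolute constant $C_1$,

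$$\Delta_d(\mu_0)^2\ge1-C_1kS^{-1/k}.\tag{12}$$

Now let $\mathcal J$ be a set of at most $t$ integers in $[-qr,qr]$. Let $\pi$ be the conditional probability that the integer nearest to $\langle u,z\rangle$ is not in $\mathcal J$. Put $p(z)=\prod_{j\in\mathcal J}(\langle u,z\rangle-j)$.

Under the uniform law, $|p|\ge4^{-t}$ with probability at least $1/2$. So the coefficient vector of $p$ in the basis $\varphi$ has norm at least $4^{-t}/2$. Let $w$ be its normalization. Under the conditional law, with probability $1-\pi$ we have $|p(z)|\le S^{-3}(2qr)^t$, and then $|\langle w,\xi\rangle|\le1/S$ by (11). Taking $V=w^\perp$,

$$\Delta_d(\mu_u)\le\sqrt\pi+1/S.\tag{13}$$

*Part (a).* Take $r=d$, $t=k=1$, $q=\lfloor(L/\epsilon)^{1/300}\rfloor\ge d$, and $S=q^{32}$. Then (11) holds, $S^9\le L/\epsilon$, and $\tau=q^{-4}$. Some integer in $[0,qd]$ is the nearest one with probability at least $1/(qd+1)$. Taking it as $\mathcal J$ gives $\sqrt\pi\le1-1/(4q^2)$. By (12) and (13), condition 2 holds for large $d$. Lemma 5 gives

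$$v>q^{(d-1)/4-88}\ge(L/\epsilon)^{cd}.$$

*Part (b).* Let $\ell=\ln d$, $q=2$, and $r=\lceil\ell^{2-a}/\ln^3\ell\rceil$. Let $t$ be the largest integer with $\binom{r+t}{t}\le n$, and let $k=t+1$.

From $(r+1)^{t+1}>n$ we get $t\ge\ell/(3\ln\ell)$. Since $2^r>n$, we have $t<r$, and hence $2^t\le n$. Thus $r/t\ge\ell^{(1-a)/2}$, and $(r/t)^t\le n$ gives $t\ln\ell=O_a(\ell)$. We can therefore choose $S=d^{O_a(1)}$ so that (11) holds and the right side of (12) is at least $1/2$.

Let $\mathcal J$ consist of the integers within $(t-1)/2$ of $\frac12\sum_iu_i$. Hoeffding's inequality for $\sum_{i<r}u_iz_i$, with deviation $t/4$, gives

$$\pi\le2e^{-t^2/(8r)}\le2e^{-\ell^a(\ln\ell)/80}.$$

Since $\tau\le n^{-2}$, (13) shows that $e^{\ell^a}(\Delta_d(\mu_u)+10\tau)\to0$. So condition 2 holds, and Lemma 5 gives $v>2^{(r-1)/4}S^{-3}\ge e^{cr}$.

*Part (c).* Let $q\ge4b$ be a large prime, and put $d=q^q$, $n=qd$, and $S=n^{16}$. Index the basis of $\mathbb R^n$ as $e_{j,z}$, with $1\le j\le q$ and $z\in\mathbb F_q^q$. Let $\mu_0$ be the law of

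$$\xi=S\sum_{j=1}^qg_je_{j,z_j},$$

where the $z_j\in\mathbb F_q^q$ and $g_j\in[-1,1]$ are independent and uniform.

Let $\mathcal C\subset\mathbb F_q^q$ be the Reed–Solomon code of dimension $s=\lfloor q/(2\log_2q)\rfloor$. Every nonzero word of its dual has more than $s$ nonzero entries. For a tuple $u=(u_1,\dots,u_q)$ of nonzero vectors in $\mathbb F_q^q$, let $\mu_u$ be the law of $\xi$ conditioned on $(\langle u_j,z_j\rangle)_j\in\mathcal C$. Integrating over $g_1$ shows that these measures are $S$-regular.

Fix $x$ and put $\phi(z_1,\dots,z_q)=\mathbb E_g\cos\langle\xi,x\rangle$. Expanding the conditional density in characters gives

$$K_{\mu_u}(x)-K_{\mu_0}(x)=\sum_{0\ne y\in\mathcal C^\perp}\hat\phi(y_1u_1,\dots,y_qu_q).$$

For each such $y$ and uniform $u$, the argument of $\hat\phi$ is uniform on at least $(d-1)^s$ characters. Parseval's identity and Cauchy–Schwarz give condition 1 with $\chi=d^2(d-1)^{-s}\le e^{-cq^2}$.

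Under $\mu_u$, the codeword is zero with probability $q^{-s}\ge2^{-q/2}$. In that case $\xi$ lies in the $d$-dimensional span of $\{e_{j,z}:\langle u_j,z\rangle=0\}$. Hence $\Delta_d(\mu_u)^2\le1-2^{-q/2}$.

If $\dim V\le bd\le n/4$, then at most half of the basis vectors have $|P_Ve_{j,z}|^2>1/2$. By the AM–GM inequality, the $\mu_0$-probability that all $q$ selected vectors have this property is at most $2^{-q}$. If some selected vector does not, integrating over its $g_j$ bounds the mean of $e^{-|P_{V^\perp}\xi|^2}$ by $2/S$. Hence $\Delta_{bd}(\mu_0)^2\ge1-2^{-q}-2/S$.

As $\tau=n^{-2}$, condition 2 holds for large $q$. Also $n\le d^2$ and $S^9\le d^{300}$. Since $\ln S=O(q\ln q)$, Lemma 5 gives $v\ge e^{cq^2}$, and $q\ge\ln d/\ln\ln d$. ∎

## 6 Conclusion

The Gaussian mean-square effective dimension of a Lipschitz black box can be estimated within a factor $1+\eta$, at polynomial cost independent of the number of variables, if the tolerance is relaxed by a factor depending only on $\eta$. Either relaxation alone, by any constant, is insufficient. With neither, the cost for large $d$ and high accuracy is $(L/\epsilon)^{\Theta(d)}$, which has the form of a grid search in $d$ dimensions.

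These results concern average variation. They do not by themselves bound an optimizer's regret, since a narrow optimum may carry almost no variance. Our polynomial exponents are large and have not been optimized. The best dependence of $\alpha$ on $\eta$ remains open.

## Supplemental Material

### A.1 Proof of Lemma 3

First we estimate $\Psi(Q')$ for $0\prec Q'\preceq2I$. The integrand of (9) is at most $\langle h,N_{Q'}h\rangle\le400$, so discarding $t<t_0$ costs at most $400t_0$. Sample $t$ from the exponential law of rate $\kappa$. The remaining integral is the mean of

$$\mathbf 1_{t\ge t_0}\,\frac{(h(z)-h(z_t))^2}{2\kappa t},$$

which lies in $[0,2H^2/t_0]$. By Hoeffding's inequality, polynomially many evaluations give any inverse-polynomial accuracy with the required confidence.

Next we differentiate. Let $E$ be symmetric with $\|E\|_{op}\le1$, and let $Q'=Q+bE$ with $0\le b\le\sigma/2$. Write $N=N_{Q'}$ and $R_s=(s+N)^{-1}$. Since $\pm E\preceq(2/\sigma)Q'$, we have $N_E=N^{1/2}BN^{1/2}$ for an operator $B$ of norm at most $2/\sigma$. Also $N^{1/2}R_sN^{1/2}\preceq I$. Therefore

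$$\Big|\frac{d^2}{db^2}\Psi(Q')\Big|=2\int_\kappa^\infty\langle h,R_sN_ER_sN_ER_sh\rangle\,ds\le\frac8{\sigma^2}\int_\kappa^\infty\langle h,R_sNR_sh\rangle\,ds\le\frac{8\|h\|^2}{\sigma^2}.$$

This bound holds on each Hermite level, which also justifies differentiating level by level.

A forward difference with step $b$ thus approximates $\operatorname{tr}(G(Q)E)$ within $4bH^2/\sigma^2$. Choosing $b$, and then the accuracy for $\Psi$, polynomially small, we estimate each entry of $G(Q)$ within $\omega/(2D)$. Adding $(\omega/2)I$ to the resulting symmetric matrix gives $\hat G$. ∎

### A.2 Proof of Theorem 3

Take $L=1$ and build $h$ as in (8) with $\epsilon_0=\epsilon/2$. It suffices to estimate $\|h\|^2$ and $W_d(h)^2=\max_{\dim V=d}\langle h,\Gamma(P_V)h\rangle$ within $\epsilon^2/8$ each. The first is the mean of a bounded variable.

For the second, let $1-\rho=c\epsilon^2$. Take a $c\epsilon^2$-net of the rank-$d$ projectors in operator norm, with at most $(C/\epsilon^2)^{D^2}$ elements. By (F1), it suffices to estimate $\langle h,\Gamma(\rho P_V)h\rangle$ within $\epsilon^2/16$ for each element.

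Let $p_V$ be the density of a Gaussian pair with cross-covariance $\rho P_V$, relative to an independent pair $(z,z')$. Then

$$\langle h,\Gamma(\rho P_V)h\rangle=\mathbb E[h(z)h(z')p_V(z,z')],\qquad\mathbb Ep_V^2=(1-\rho^2)^{-d}.$$

One sample of independent pairs therefore serves all $V$, with variance at most $H^4(C/\epsilon^2)^d$. Median-of-means estimation and a union bound over the net require $(C/\epsilon^2)^d\,\mathrm{poly}(d/\epsilon)=\epsilon^{-O(d)}$ evaluations. ∎

### A.3 Proof of Lemma 5

By scaling, we may take $L=S^8$ and $\epsilon\le\tau$.

*The field.* For an $S$-regular $\mu$, let $F$ be the smooth centered Gaussian field with covariance $K_\mu(x-x')$. Then $\mathbb E\|\nabla F\|^2\le S^4$. Put $X_V=\|F-\mathcal E_VF\|$. By (3),

$$\delta_V^2:=\mathbb EX_V^2=\int\big(1-e^{-|P_{V^\perp}\xi|^2}\big)\,d\mu(\xi).$$

The covariance operator of $F$ on Gaussian $L^2$ has squared Hilbert–Schmidt norm

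$$\mathbb E_{x,x'}K_\mu(x-x')^2=\frac12\iint\big(e^{-|\xi-\xi'|^2}+e^{-|\xi+\xi'|^2}\big)\,d\mu(\xi)\,d\mu(\xi')\le\frac1S.$$

So $X_V$ is an $S^{-1/4}$-Lipschitz function of the independent standard normal coefficients in the Karhunen–Loève expansion of $F$. The Gaussian Poincaré and concentration inequalities give $|\mathbb EX_V-\delta_V|\le S^{-1/4}$ and

$$\Pr(|X_V-\delta_V|>2\tau)\le2\exp(-S^{1/4}/2).$$

Take an $S^{-5}$-net of all orthogonal projectors in operator norm, with at most $(3S^5)^{n^2}$ elements. Since $n^2\le S^{1/8}$, with probability $0.99$ we have $|X_V-\delta_V|\le2\tau$ throughout the net. With probability $0.99$, we also have $\|\nabla F\|^2\le100S^4$. By (F1), moving to the nearest net element then changes $X_V^2$ by at most $100/S$ and $\delta_V^2$ by at most $1/S$. Thus $|X_V-\delta_V|\le3\tau$ for all $V$, with probability at least $0.98$.

*A Lipschitz function.* Tile $\mathbb R^n$ by a grid of cubes of side $S^{-4}$. At each center $p$, let $Y_p=F(p)+Z_p/S$, with independent standard normal $Z_p$. Let $\tilde Y_p$ be $Y_p$ clipped to $[-S,S]$. For $x$ in the cube centered at $p$, define

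$$f_\mu(x)=\tilde Y_p\cdot\min\{1,\ S^7\operatorname{dist}(x,\text{boundary of the cube})\}.$$

This function is $S^8$-Lipschitz, and each of its values is determined by a single $Y_p$.

It differs from $F$ in four ways, each with mean square at most $CS^{-2}$:

- Moving $x$ to $p$ contributes at most $S^4\cdot nS^{-8}$.
- The added noise contributes $S^{-2}$.
- Clipping contributes at most $\mathbb EY_p^4/S^2$.
- The last factor differs from one on a set of Gaussian measure at most $CnS^{-3}$, and $\mathbb E\tilde Y_p^2\le2$.

Hence $\|f_\mu-F\|\le\tau$ with probability $0.99$. Altogether, with probability at least $0.97$,

$$|\Delta_j(f_\mu)-\Delta_j(\mu)|\le4\tau\quad\text{for all }j.$$

By condition 2, thresholding the output of an estimator therefore gives a test whose acceptance probabilities on $f_{\mu_0}$ and on $f_{\mu_u}$, with $u$ uniform, differ by at least $1/3-0.06$.

*Indistinguishability.* Suppose $v\le\chi^{-1/4}S^{-2}$. Fix the algorithm's randomness. We may assume that it adaptively reads $v$ distinct variables $Y_p$.

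An answer vector $y\in\mathbb R^v$ determines which centers were read. Let $\Sigma_0$ and $\Sigma_u$ be the covariance matrices of the $Y_p$ at these centers under $\mu_0$ and $\mu_u$. Multiplying the successive conditional densities shows that the density of the answers at $y$ is the $\mathcal N(0,\Sigma_0)$ or $\mathcal N(0,\Sigma_u)$ density at $y$, respectively.

Under $\mu_0$, the quantity $y^\top\Sigma_0^{-1}y$ is the sum of $v$ squared standardized prediction errors, each with mean one. It is therefore at most $100v$ with probability $0.99$.

Fix such a $y$, and put $E_u=\Sigma_0^{-1/2}\Sigma_u\Sigma_0^{-1/2}-I$. Since $\Sigma_0\succeq S^{-2}I$, condition 1 bounds the average of $\|E_u\|_{op}^2$ by $S^4v^2\chi$. The fraction of $u$ with $\|E_u\|_{op}>10^{-4}/v$ is thus at most $10^8S^4v^4\chi\le10^8S^{-4}\le0.01$. For every other $u$, the log-likelihood ratio is at least

$$-\|E_u\|_{op}\big(v+y^\top\Sigma_0^{-1}y\big)\ge-0.0101.$$

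So, on a set of $\mu_0$-probability at least $0.99$, the mixture density is at least $0.98$ times the density under $\mu_0$. The total variation distance between the two laws of the answers is at most $0.03$. This contradicts the test above. ∎
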